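# Horizon-independent conservation laws for minimisers of discretised regular control affine problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conserved quantities in direct discretisations of smooth, autonomous, control affine problems whose cost is quadratic in the controls. Backward error analysis controls the Hamiltonian for at most exponentially long times and requires a constant step. We show that, under linear controllability, minimality gives bounds that do not depend on the horizon.

Consider a one-step scheme of order $r$ with positive weights and small maximal step $h$. On a uniform mesh, Pontryagin's Hamiltonian varies by $O(h^r)$ along every discrete extremal that stays in a uniformly regular region and minimises the cost in a tube of radius $C_0h$. For coercive controllable problems without singular trajectories, with bounded end data and mean speed, every smooth first integral with the periods of the problem varies by $O(h^{r/2}\log(1/h))$ along global discrete minimisers. This holds on every mesh, and the scheme need not respect any continuous symmetry. The main tool is an inequality that bounds the variance of a first integral by an optimality gap.

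Examples show that stationarity does not suffice, and that the exponent $r/2$ is sharp for the symplectic Euler and Störmer–Verlet methods.

**Keywords:** *optimal control, mechanical systems, variational integrators, first integrals, Noether's theorem, backward error analysis, variable step sizes.*

**Mathematics Subject Classification:** 37J51, 37M15, 49K15, 49M25, 65P10, 70H33, 70Q05.

## 1 Introduction

Conserved quantities are a standard test for a computed optimal trajectory. For an autonomous problem, the maximum principle yields a Hamiltonian system in state-adjoint space. Its Hamiltonian is constant, and each continuous symmetry adds a first integral. A discretisation destroys most of these laws, so one wants to know whether the defects accumulate over a long horizon.

Konopik, Leyendecker, Maslovskaya, Ober-Blöbaum and Sato Martín de Almagro [13] construct variational integrators for a Lagrangian formulation of second-order control problems. They prove exact conservation of the momenta of affine point symmetries, and they argue from symplecticity that the error in the control Hamiltonian remains bounded. Optimality conditions of direct methods are symplectic quite generally [4, 10, 16], and the possible benefit for long manoeuvres was already raised in [15].

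What symplecticity is known to give is more limited. For analytic data and a constant step, the Hamiltonian is conserved up to $O(h^r)$ for times $e^{c/h}$ [2, 11]. For smooth data the times are polynomial in $1/h$, and with variable steps the advantage is generally lost [6]. Other first integrals require additional structure, such as a preserved symmetry or non-resonant integrability [11]. Chyba, Hairer and Vilmart [8] examined this theory in optimal control and found a clear advantage only in special situations. For sampled-data problems, constancy of the Hamiltonian is recovered when the sampling times are also optimised [5].

The long-time estimates just mentioned concern arbitrary orbits of the integrator, that is, stationary points of the discrete cost. The aim of this work is to exploit that the trajectory one actually seeks is a *minimiser*. We find that this removes the restriction on the horizon. Under global hypotheses it also removes the restrictions on the mesh and on the type of first integral.

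The method has its roots in Aubry–Mather theory [14]. Minimality was used by Bernstein and Katok [3] to control the actions of nearly integrable maps, and by Gomes [9] to obtain mean-square stability estimates. Khanin, Khmelev and Sobolevskii [12] bound velocities of minimisers by powers of $\log T$ by comparing time scales. They also record an argument of Fathi that gives a uniform bound in the time-periodic case. The invariance in our Section 4 adapts the commutation of Lax–Oleinik semigroups of Barles and Tourin [1], in the geometric form given by Zavidovique [17]. These works concern Hamiltonians that are coercive in the momenta, which the Hamiltonian of a second-order control system never is. To our knowledge, the horizon-independent error bounds below and the variance inequality are new.

Section 2 fixes the setting and shows how approximate extremals can be turned into admissible competitors.

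Section 3 treats trajectories that stay in a region with uniform bounds and uniformly controllable linearisation. On uniform meshes, minimality in a tube of radius $C_0h$ gives conservation of the Hamiltonian up to $O(h^r)$ on every horizon (Theorem 3.1). For analytic data on a compact region, the modified Hamiltonian is conserved up to $O(e^{-c/h})$. On arbitrary meshes, minimality in the whole region gives a root-mean-square error $O(h^{r/2})$ for the Hamiltonian and for momenta of compact symmetry groups (Theorem 3.3).

Section 4 treats coercive controllable problems without singular trajectories, possibly periodic in some state variables. We prove the variance inequality (Theorem 4.3). From it we deduce the bound $O(h^{r/2}\log(1/h))$ for every smooth periodic first integral along global minimisers with bounded end data and mean speed (Theorem 4.4). Here boundedness of the discrete extremal is proved rather than assumed.

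Section 5 contains the two counterexamples. Section 6 verifies the local hypotheses for low-thrust orbital transfer and the global ones for damped manipulators.

## 2 Optimality conditions in the continuous and discrete setting

### 2.1 Continuous setting

Let $\Omega\subset\mathbb R^d$ be open. We consider

$$
\min\int_0^T\Big(\tfrac12u^\top \mathrm g(x)u+\ell(x)\Big)dt,\qquad \dot x=F(x)+G(x)u,\qquad x(0)=x^0,\quad x(T)=x^T, \tag{1}
$$

with $u\in L^2$, data of class $C^\infty$ and $\mathrm g$ positive definite. A minimiser of a problem with a terminal cost also solves (1) for its own end states.

Write $z=(x,p)$ and $\pi z=x$. The maximising control is $u^*(z)=\mathrm g^{-1}G^\top p$, and Pontryagin's Hamiltonian is

$$
\mathcal H(z)=p^\top F+\tfrac12p^\top G\,\mathrm g^{-1}G^\top p-\ell .
$$

For a function $K(z)$, let $X_K=(\partial_pK,-\partial_xK)$ and let $\varphi^K_t$ be its local flow. The action of a curve $w=(x,p)$ is

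$$
\mathcal S_K[w]=\int(p^\top\dot x-K)\,dt ,
$$

and $a^K_t(z)$ denotes the action of the orbit of $z$ over $[0,t]$. We omit $K$ when $K=\mathcal H$. The orbits of $\mathcal H$ are the *extremals*, and their action equals their cost. A *first integral* is a smooth function $I$ with $\{I,\mathcal H\}=0$.

If a curve and a Hamiltonian, possibly time-dependent, depend on a parameter $\nu$, then with $\delta=\partial_\nu$

$$
\partial_\nu\mathcal S_K[w]=\big[p^\top\delta x\big]+\int\Big(\delta p^\top(\dot x-\partial_pK)-\delta x^\top(\dot p+\partial_xK)-\partial_\nu K\Big)dt. \tag{2}
$$

The linearisation along a trajectory is controllable on an interval exactly when

$$
\dot\eta=-\big(\partial_x(F+Gu)\big)^\top\eta \tag{3}
$$

has no non-zero solution with $G^\top\eta\equiv0$ there.

**Remark 2.1.** The problems of [13] have $\ddot q=f(q,\dot q)+\rho(q)u$, $\ell=0$, $x=(q,v)$ and $p=(\lambda_q,\lambda)$. On curves with $\dot q=v$,

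$$
\mathcal S[w]=[\lambda^\top\dot q]-\int\tilde{\mathcal L}\,dt,\qquad \tilde{\mathcal L}=\dot\lambda^\top\dot q+\lambda^\top f+\tfrac12\lambda^\top\rho\,\mathrm g^{-1}\rho^\top\lambda .
$$

Thus $\mathcal S$ is the augmented running cost of the control Lagrangian studied there.

### 2.2 Discrete setting

A mesh is a sequence $0=t_0<\dots<t_N=T$, with $h_k=t_{k+1}-t_k$ and $h=\max h_k\le1$. Any interval between nodes of length at least $1$ can be cut at nodes into *windows*, meaning intervals with lengths in $[1,3]$.

A *scheme* defines discrete trajectories and their cost by

$$
x_{k+1}=x_k+h_kF_{h_k}(x_k,U_k),\qquad \mathcal J_d=\sum_kh_kL_{h_k}(x_k,U_k).
$$

Here $U=(U^{(i)})$ collects finitely many stage controls, and $F_h,L_h$ are smooth in $(h,x,U)$ near $\{h=0\}$. We require

$$
F_0=F+G\sum_ib_iU^{(i)},\qquad L_0=\ell+\tfrac12\sum_ib_i\,U^{(i)\top}\mathrm g\,U^{(i)},\qquad b_i>0,\quad \sum_i b_i=1 .
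$$

The optimality conditions are

$$
\partial_U\big(p_{k+1}^\top F_{h_k}-L_{h_k}\big)=0,\qquad p_k=p_{k+1}+h_k\,\partial_x\big(p_{k+1}^\top F_{h_k}-L_{h_k}\big). \tag{4}
$$

For small $h$, the implicit function theorem solves them as $U_k=U_{h_k}(z_k)$ and $z_{k+1}=\Phi_{h_k}(z_k)$, with all stages $O(h)$-close to $u^*(z_k)$. We call such a sequence a *discrete extremal*.

Let $\mathsf a_h(z)=hL_h(x,U_h(z))$ be the cost of one step. Equations (4) give

$$
d\mathsf a_h=\Phi_h^*(p^\top dx)-p^\top dx. \tag{5}
$$

The scheme has *order* $r$ if $(\Phi_h,\mathsf a_h)=(\varphi_h,a_h)+O(h^{r+1})$. Every scheme has order at least one.

The family of [13] is

$$
\begin{aligned}
v_{k+1}&=v_k+h\big(\alpha A^{(1)}+(1-\alpha)A^{(2)}\big),\\
q_{k+1}&=q_k+hv_k+h^2\big(\alpha\gamma A^{(1)}+(1-\alpha)(1-\gamma)A^{(2)}\big).
\end{aligned} \tag{6}
$$

Here $A^{(i)}=f\big(\bar q^{(i)},(q_{k+1}-q_k)/h\big)+\rho(\bar q^{(i)})U^{(i)}$, with $\bar q^{(1)}=\gamma q_k+(1-\gamma)q_{k+1}$ and $\bar q^{(2)}=(1-\gamma)q_k+\gamma q_{k+1}$. The cost is evaluated at the same points with weights $\alpha$ and $1-\alpha$. After dropping a stage of weight zero, this is a scheme in our sense. It is symmetric, hence of order two, if $\alpha=1/2$ or $\gamma=1/2$.

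For a set $\mathcal K$ of state-adjoint pairs, let $\mathcal K^\varrho$ be its open $\varrho$-neighbourhood.

**Definition 2.2.** The set $\mathcal K$ is *regular* if the following hold for some $\varrho>0$.

1. On $\mathcal K^\varrho\subset\Omega\times\mathbb R^d$, the costate is bounded, and $F,G,\mathrm g,\mathrm g^{-1},\ell$ are bounded together with their derivatives of each order. The same holds for $F_h,L_h$ when $|h|\le\varrho$ and $(x,U)$ lies in
$$\mathcal V=\{(\pi z,U): z\in\mathcal K^\varrho,\ |U^{(i)}-u^*(z)|<\varrho\text{ for all }i\}.$$
2. Along every extremal $[0,1]\to\mathcal K^\varrho$, the solutions of (3) satisfy $\int_0^1|G^\top\eta|^2dt\ge\varrho|\eta(0)|^2$.

A compact set is regular if the linearisation is controllable along each extremal of duration one contained in it. Indeed, a sequence violating the second condition as $\varrho\to0$ would accumulate at an extremal contradicting this.

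**Definition 2.3.** A discrete extremal in $\mathcal K$ is *$\delta$-optimal* if there is no cheaper discrete trajectory in $\mathcal V$ with the same end states and with $|\hat x_k-x_k|+|\hat U_k-U_k|\le\delta$ for all $k$. It is *optimal* if this holds for $\delta=\infty$.

Until the end of Section 3 we fix a regular set and a scheme of order $r$. Throughout the paper, constants and smallness thresholds are independent of the horizon, the mesh and the trajectory, unless stated otherwise.

### 2.3 Approximate extremals as competitors

We call $K$ an *$\varepsilon$-model* for a mesh if $\|K-\mathcal H\|_{C^2}\le1$ on $\mathcal K^{3\varrho/4}$ and, for all $k$,

$$
|\Phi_{h_k}-\varphi^K_{h_k}|+|\mathsf a_{h_k}-a^K_{h_k}|\le h_k\varepsilon\qquad\text{on }\mathcal K^{\varrho/2}.
$$

On every fine mesh, $\mathcal H$ is a $Ch^r$-model. On uniform meshes, classical backward error analysis gives better ones.

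**Lemma 2.4.** There are smooth functions $\mathcal H_j$ such that, for each $n$ and all sufficiently small constant steps $h$,

$$
\mathcal H^{[n]}=\mathcal H+\sum_{r\le j<n}h^j\mathcal H_j
$$

is a $C_nh^n$-model. Suppose moreover that the data and the scheme are analytic, and that $\mathcal K$ is compact, possibly modulo their periods. Then a truncation $\mathcal H_h^{\mathrm{mod}}=\mathcal H+O(h^r)$ is an $e^{-c/h}$-model for some $c>0$.

*Proof.* Consider the extended map $(z,a)\mapsto(\Phi_h(z),a+\mathsf a_h(z))$ and its formal modified vector field $\sum_jh^j(Y_j(z),l_j(z))$. The coefficients with $1\le j<r$ vanish.

By (5), the map preserves $da-p^\top dx$. Suppose the coefficients of index less than $j$ preserve this form. The map differs from the time-$h$ flow of that truncation by $h^{j+1}(Y_j,l_j)+O(h^{j+2})$, so $(Y_j,l_j)$ preserves it too. Cartan's formula gives $Y_j=X_{\mathcal H_j}$, where $\mathcal H_j=(p^\top dx)(Y_j)-l_j$. Hence the last component of the truncated flow is the action of $\mathcal H^{[n]}$. Taylor's theorem proves the first claim.

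In the analytic case we apply [11, Theorems IX.7.5 and IX.7.6] to the extended map. They bound the $j$th coefficient by $C(Cj)^j$ on a complex neighbourhood. They also show that truncation after $\lfloor h_*/h\rfloor$ terms has local error at most $Che^{-h_*/h}$, for a suitable small $h_*>0$. Summing the coefficient bounds gives $\|\mathcal H_h^{\mathrm{mod}}-\mathcal H\|_{C^2}\le Ch^r$. ∎

The action is indefinite, so a curve with smaller action need not contradict optimality. The next result shows that it does once the squared residual is taken into account.

**Proposition 2.5.** Let $K$ be an $\varepsilon$-model. Let $w:[t_i,t_j]\to\mathcal K^{\varrho/2}$ be Lipschitz, with $t_j-t_i\ge1$ and residual $e=\dot w-X_K(w)$. If $h$ and $\delta=\varepsilon+\|e\|_\infty$ are small enough, there is a discrete trajectory in $\mathcal V$ from $\pi w(t_i)$ to $\pi w(t_j)$ such that

$$
|\hat x_k-\pi w(t_k)|+|\hat U_k-U_{h_k}(w(t_k))|\le C\delta,\qquad \big|\mathcal J_d-\mathcal S_K[w]\big|\le C\int_{t_i}^{t_j}(|e|^2+\varepsilon)\,dt .
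$$

*Proof.* By concatenation, it suffices to treat one window. Put

$$
(x_k,p_k)=w(t_k),\qquad U_k=U_{h_k}(x_k,p_k),\qquad (x_k^+,p_k^+)=\Phi_{h_k}(x_k,p_k),\qquad E_k=\int_{t_k}^{t_{k+1}}|e|\,dt .
$$

On step $k$, the difference between $w$ and the $K$-orbit issuing from $w(t_k)$ has supremum and total variation $O(E_k)$. Expand the action about this orbit. By (2), the linear part is a boundary term. Therefore

$$
\mathcal S_K[w|_{[t_k,t_{k+1}]}]=\mathsf a_{h_k}(x_k,p_k)+p_k^{+\top}(x_{k+1}-x_k^+)+O(E_k^2+h_k\varepsilon). \tag{7}
$$

The total defect $D=\sum_k|w(t_{k+1})-(x_k^+,p_k^+)|$ is at most $C\int(|e|+\varepsilon)\,dt$.

The exact extremal issuing from $w(t_i)$ stays within $C(h+\delta)$ of $w$. Let $\eta$ solve (3) along it with $\eta(t_j)=\nu$. Run the scheme from $x_i$, adding $(G^\top\eta)(t_k)$ to every stage of $U_k$.

The end state is a function of $\nu$ with bounded second derivatives. At $\nu=0$ it is $x_j+O(D)$. Its derivative there differs by $O(h+\delta)$ from the controllability Gramian, whose quadratic form is $\int|G^\top\eta|^2dt\ge c|\nu|^2$. The inverse function theorem gives $\nu=O(D)$ for which the end state is exactly $x_j$. The resulting trajectory satisfies $|\hat x_k-x_k|+|\hat U_k-U_k|\le CD$.

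It remains to estimate its cost. Put $\Delta_k=\hat x_k-x_k$. By (4), the function

$$
(x,U)\mapsto h_kL_{h_k}-p_k^{+\top}(x+h_kF_{h_k})
$$

has gradient $(-p_k,0)$ at $(x_k,U_k)$. Its Hessian is $O(h_k)$. Hence

$$
h_kL_{h_k}(\hat x_k,\hat U_k)=\mathsf a_{h_k}(x_k,p_k)+p_k^{+\top}(x_{k+1}-x_k^+)+p_k^{+\top}\Delta_{k+1}-p_k^\top\Delta_k+O(h_kD^2).
$$

Since $\Delta_i=\Delta_j=0$, the terms containing $\Delta$ sum to $\sum_k(p_k^+-p_{k+1})^\top\Delta_{k+1}=O(D^2)$. Now use (7) and the Cauchy–Schwarz inequality. ∎

Given a model $K$, we interpolate a discrete extremal on each step by

$$
z(t)=\varphi^K_{t-t_k}(z_k)+\frac{t-t_k}{h_k}\big(z_{k+1}-\varphi^K_{h_k}(z_k)\big).
$$

The residual of this curve is $O(\varepsilon)$. Together with (7), this gives on every interval $J$ between nodes

$$
\mathcal S_K[z|_J]=\mathcal J_d|_J+O(\varepsilon|J|),\qquad \frac{d}{dt}K(z(t))=O(\varepsilon). \tag{8}
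$$

We write $\langle\cdot\rangle_J$ for the time average along $z(t)$ over $J$.

## 3 Conserved quantities along minimisers – the Hamiltonian and Noether's theorem

### 3.1 Uniform meshes

A uniform mesh retains one time symmetry, the shift by a whole step. It gives no conservation law for stationary points. For minimisers it allows a step to be moved between two distant parts of the trajectory without any error in between.

**Theorem 3.1.** Let $\mathcal K$ be regular. There is $C_0>0$ such that the following holds on every sufficiently fine uniform mesh, for every $N$. If a discrete extremal in $\mathcal K$ is $C_0h$-optimal, then for all $j,k$

$$
|\mathcal H(z_j)-\mathcal H(z_k)|\le Ch^r .
$$

For each $n\ge2$ and $h$ small depending on $n$, the function $\mathcal H^{[2n]}$ varies by at most $C_nh^n$. In the analytic, compact case of Lemma 2.4,

$$
|\mathcal H^{\mathrm{mod}}_h(z_j)-\mathcal H^{\mathrm{mod}}_h(z_k)|\le Ce^{-c/(2h)} .
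$$

*Proof.* By Lemma 2.4, it suffices to show that every $\varepsilon$-model $K$ with $0<\varepsilon\le h^2/4$ satisfies

$$
|K(z_j)-K(z_k)|\le C\sqrt\varepsilon. \tag{9}
$$

Let $M=\lceil\varepsilon^{-1/2}\rceil$, so that $Mh\ge2$. By (8), $K$ varies by $O(\sqrt\varepsilon)$ over any $2M$ consecutive steps. We may therefore assume $k-j>2M$. Put $J_1=[t_j,t_{j+M}]$ and $J_2=[t_{k-M},t_k]$.

Reparametrise $z|_{J_1}$ affinely to a curve $w_1$ on $[t_j,t_{j+M+1}]$, and $z|_{J_2}$ to a curve $w_2$ on $[t_{k-M+1},t_k]$. Both have residual $O(1/M)$. Reparametrisation does not change $\int p^\top dx$, so

$$
\mathcal S_K[w_1]=\mathcal S_K[z|_{J_1}]-h\langle K\rangle_{J_1},\qquad \mathcal S_K[w_2]=\mathcal S_K[z|_{J_2}]+h\langle K\rangle_{J_2}.
$$

Replace $w_1$ and $w_2$ by the discrete trajectories of Proposition 2.5. Between them use the original states and controls, delayed by one step. Because the mesh is uniform, this middle part is admissible and has exactly its original cost. Leave the trajectory unchanged outside $[t_j,t_k]$.

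All times were shifted by at most $h$, and $1/M\le h/2$. The competitor therefore lies within $C_0h$ of the original trajectory, with $C_0$ independent of the model. Optimality and (8) give

$$
0\le h\big(\langle K\rangle_{J_2}-\langle K\rangle_{J_1}\big)+CMh(M^{-2}+\varepsilon).
$$

The last term is $O(h\sqrt\varepsilon)$. Shortening $J_1$ and lengthening $J_2$ gives the opposite inequality. So the two averages differ by $O(\sqrt\varepsilon)$, which proves (9). ∎

### 3.2 Arbitrary meshes and broken symmetries

We use an elementary fact from the theory of bounded mean oscillation.

**Lemma 3.2.** Suppose that on every block of consecutive terms of a finite real sequence, the mean square deviation from the block mean is at most $\varsigma^2$. Then each term of a block of length $n$ differs from the mean of that block by at most $\sqrt3\,\varsigma\lceil\log_2n\rceil$.

*Proof.* Split the block as evenly as possible. Each part contains at least a third of the terms, so its mean differs from that of the block by at most $\sqrt3\,\varsigma$. After at most $\lceil\log_2n\rceil$ splittings, only the given term remains. ∎

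Call a first integral $I$ a *bounded momentum* if it satisfies three conditions:

- $I$ and $dI$ are bounded on $\mathcal K^\varrho$;
- its flow $\varphi_s^I$ is defined there for all $s$ and preserves $\mathcal K$;
- $D\varphi_s^I$ is bounded there uniformly in $s$.

For a compact Lie group of point symmetries and a compact invariant $\mathcal K$, every Noether integral is of this kind when $\varrho$ is small. The action need not be affine, and the scheme need not respect it.

**Theorem 3.3.** Let $\mathcal K$ be regular, and let $I$ be either $\mathcal H$ or a bounded momentum. On every sufficiently fine mesh with $T\ge1$, every optimal discrete extremal in $\mathcal K$ satisfies

$$
\min_{\bar I\in\mathbb R}\ \frac1T\sum_kh_k\big(I(z_k)-\bar I\big)^2\le Ch^r \tag{10}
$$

and

$$
|I(z_j)-I(z_k)|\le Ch^{r/2}\log(2+|t_j-t_k|).
$$

*Proof.* Take $K=\mathcal H$ and $\varepsilon=Ch^r$. Cut $[0,T]$ into windows, and let $J$ be a union of consecutive windows. For small $\kappa>0$, let $\sigma$ vanish at both ends of $J$ and satisfy

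$$
\dot\sigma=-\kappa\big(I(z(t))-\langle I\rangle_J\big).
$$

If $I=\mathcal H$, define $w$ by $w(t-\sigma(t))=z(t)$. Otherwise put $w(t)=\varphi^I_{\sigma(t)}(z(t))$. In both cases $w$ has the same ends as $z|_J$, stays within $O(h)$ of $\mathcal K$, and has residual $O(|\dot\sigma|+\varepsilon)$. Moreover,

$$
\mathcal S[w]=\mathcal S[z|_J]+\int_J\dot\sigma\,I(z(t))\,dt .
$$

In the first case this is a change of variable. In the second, apply (2) to the family $\varphi^I_{\nu\sigma(t)}(z(t))$. The integrand is $-\sigma\frac d{dt}I(z(t))$, and we integrate by parts.

Proposition 2.5, equation (8) and optimality now give

$$
(\kappa-C\kappa^2)\int_J\big(I(z(t))-\langle I\rangle_J\big)^2dt\le C\varepsilon|J| .
$$

Fix $\kappa$ small. Since $I(z(t))$ varies by $O(\varepsilon)$ on each window, (10) follows. The second estimate follows from Lemma 3.2, applied to the values of $I$ at the initial points of the windows. ∎

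## 4 Conservation of arbitrary first integrals

The flow of a general first integral may be incomplete, or may amplify residuals without bound. The competitor of Theorem 3.3 is then unavailable. Instead, we apply the flow only to exact orbits, and only for short times.

Let $\Omega=\mathbb R^d$. Let the data and the scheme be periodic in $x$ under a discrete subgroup $\Gamma\subset\mathbb R^d$, which may be trivial. End states are prescribed in $\mathbb R^d$, so numbers of revolutions are part of the data. In this section, compactness is understood modulo $\Gamma$, and neighbourhoods are periodic. Put

$$
\|x\|=\operatorname{dist}(x,\Gamma),\qquad \mathsf d(x,y)=\|x\|+\|y\|+|x-y| .
$$

We make two hypotheses.

**G1 (controllability).** Any two states can be joined in any positive time. The linearisation along every trajectory is controllable on every non-trivial interval.

**G2 (coercivity).** There are $\mu>0$ and a continuous periodic function $E$ such that every trajectory of duration $\tau\in[1,3]$ satisfies

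$$
\text{cost}+E(x(0))-E(x(\tau))\ \ge\ \mu\Big(\int_0^\tau|u|^2dt+\max_t\mathsf d(x(0),x(t))^2\Big)-\frac1\mu .
$$

Under G1, every compact set is regular.

### 4.1 Exact discrete setting

A *link* is a triple $(\tau,x,y)$ with $\tau\in[1,3]$. Its *size* is $\mathsf d(x,y)$, and $c(\tau,x,y)$ is the optimal cost from $x$ to $y$ in time $\tau$.

An *arc* $(\tau,\zeta)$ is the extremal of duration $\tau\in[1,3]$ issuing from $\zeta$. Its link is $\Pi(\tau,\zeta)=(\tau,\pi\zeta,\pi\varphi_\tau(\zeta))$. We use two sets of arcs.

- $\mathcal U$ consists of the arcs at which $D\Pi$ is invertible and which are the unique optimal trajectory for their link.
- $\mathcal M_R$ consists of the arcs that occur when an optimal extremal is divided into two arcs, both of size at most $R$.

The next lemma collects facts of a standard kind; compare [7].

**Lemma 4.1.** Assume G1 and G2.

1. The cost $c$ is continuous and attained. Every optimal trajectory is the projection of exactly one extremal. The optimal arcs of size at most $R$ form a compact set.
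2. The set $\mathcal U$ is open, and $\Pi$ maps it diffeomorphically onto an open set on which $c$ is smooth. Each $\mathcal M_R$ is a compact subset of $\mathcal U$.
3. For every neighbourhood $\mathcal W$ of $\Pi(\mathcal M_R)$ there is $\beta>0$ with the following property. If two consecutive links have size at most $R$, and moving their common point cannot save more than $\beta$, then both lie in $\mathcal W$.

*Proof.* (1) By G2, trajectories of bounded cost with bounded end states are uniformly bounded, and their controls are bounded in $L^2$. A subsequence of controls converges weakly, and the states then converge uniformly. Since the cost is convex in the control, $c$ is attained and lower semicontinuous. By G1, $c$ is finite and the end-point map is a submersion. This gives upper semicontinuity and a unique normal Lagrange multiplier.

Suppose that optimal arcs of bounded size had $|p(0)|\to\infty$. A subsequence of $p(t)/|p(0)|$ would converge to a non-zero solution of (3) along a limit trajectory. Since $G^\top p=\mathrm gu$, this solution would satisfy $G^\top\eta\equiv0$, contrary to G1. Hence the costates are bounded, and compactness follows.

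(2) Near the link of an arc in $\mathcal U$, all optimal arcs are close to that arc, by (1) and uniqueness. The inverse function theorem gives the assertions about $\mathcal U$. Compactness of $\mathcal M_R$ follows from (1).

Now take one of the two arcs of an optimal extremal. Replacing it by another optimal arc with the same link gives an optimal trajectory, hence an extremal. By G1, its costate on the untouched arc is the original one. So the two extremals coincide, which proves uniqueness.

Let $(\delta x,\delta p)$ be a Jacobi field along the chosen arc, with $\delta x=0$ at both ends. Extend its control variation $\delta u$ by zero to the other arc. The second variation with fixed ends is non-negative, and its value on $\delta u$ is $[\delta p^\top\delta x]=0$. Thus $\delta u$ lies in its kernel. By the multiplier rule, $\delta u$ comes from a Jacobi field along the whole extremal.

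On the other arc, this field has $\delta x=0$ and $\delta u=0$. Its costate part therefore solves (3) and is annihilated by $G^\top$, so it vanishes. The whole field is then zero. Hence $\delta x$ and $\delta u$ vanish on the chosen arc too, and G1 gives $\delta p=0$. So $D\Pi$ is invertible.

(3) Otherwise, let $\beta\to0$ and pass to a limit. We obtain two links whose common point is optimal and which do not both lie in the interior of $\mathcal W$. Their optimal arcs form an optimal extremal, a contradiction. ∎

A *chain* consists of points $y_0,\dots,y_n$ and durations $\tau_0,\dots,\tau_{n-1}\in[1,3]$. Write $c_m=c(\tau_m,\cdot,\cdot)$. The cost of the chain is $\sum_mc_m(y_m,y_{m+1})$. Its *gap* is its cost minus the least cost of a chain with the same ends and durations.

**Lemma 4.2.** Assume G1 and G2. For every $R$ there is $R^*\ge R$ with the following property. Let $\tilde c_m$ take values in $(-\infty,\infty]$ and be invariant under simultaneous translation of both arguments by $\Gamma$. Suppose that

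$$
\tilde c_m\ge c_m-1\ \text{ everywhere},\qquad \tilde c_m\le c_m+1\ \text{ where }\mathsf d\le R^* .
$$

If $\|y_0\|,\|y_n\|\le R$ and $|y_n-y_0|\le Rn$, then every chain with these ends that minimises $\sum_m\tilde c_m$ has links of size at most $R^*$.

*Proof.* Adding $E(x)-E(y)+1+1/\mu$ to each $\tilde c_m$ does not change the minimisers. We may thus assume that $\tilde c_m\ge\mu\mathsf d^2$, and that $\tilde c_m\le A(\mathsf d)$ where $\mathsf d\le R^*$. The increasing function $A$ does not depend on $R^*$. We choose $R^*$ last, larger than all the sizes that occur below.

Equally spaced points between $y_0$ and $y_n$ give links of size at most some $R_1$ depending only on $R$. The sizes $\mathsf d_m$ of a minimiser therefore satisfy $\sum_m\mathsf d_m^2\le nR_2^2/2$, where $R_2^2=2A(R_1)/\mu$. At least half of the links are *short*, meaning $\mathsf d_m\le R_2$. Also $\sum_m\mathsf d_m\le nR_2$.

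Let $R_3\ge\max(1,R,R_2)$. Consider a maximal run $i\le m<j$ with $\mathsf d_m>R_3$, and let $\Sigma$ be the sum of its sizes. Then $\|y_i\|,\|y_j\|\le R_3$. Choose nearest points $\omega_i,\omega_j\in\Gamma$, so that $|\omega_j-\omega_i|\le\Sigma$. Replace the run by

$$
y_i,\ \omega_i,\dots,\omega_i,\ y_j-(\omega_j-\omega_i),
$$

and translate the rest of the chain accordingly. The new run costs at most $2A(4R_3)+A(0)\Sigma$.

The missing displacement $\omega_j-\omega_i$ is a sum of at most $C\Sigma\le CnR_2$ elements of a fixed finite symmetric generating set of $\Gamma$. Distribute these as evenly as possible among the short links. Each one translates the final point of its link and all later points. This restores the end point of the chain.

At most $C\Sigma$ short links change, and each receives a bounded number of generators. Their new sizes are therefore bounded independently of $R_3$. Minimality gives

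$$
\mu\sum_{i\le m<j}\mathsf d_m^2\le2A(4R_3)+C_1\Sigma ,
$$

with $C_1$ independent of $R_3$. For $R_3\ge2C_1/\mu$, the last term is at most half of the left side. Hence $\mathsf d_m^2\le4A(4R_3)/\mu$ throughout the run. ∎

A chain with zero gap comes from a single extremal, so all first integrals are constant along it. The next theorem makes this quantitative, uniformly in the length.

**Theorem 4.3 (variance inequality).** Assume G1 and G2, and let $I$ be a periodic first integral on $\mathbb R^{2d}$. For every $R$ there is $C$ such that the following holds. Take a chain of any length with links of size at most $R$, and optimal arcs $(\tau_m,\zeta_m)$ for its links. If $\bar I$ is the mean of the numbers $I_m=I(\zeta_m)$, then

$$
\sum_m(I_m-\bar I)^2\le C\cdot\mathrm{gap}.
$$

*Proof.* We may assume $n\ge2$.

*Step 1: deformed costs.* Choose a neighbourhood $\mathcal W$ of $\Pi(\mathcal M_{R^*})$ with compact closure in $\Pi(\mathcal U)$. Let $\chi$ be a smooth periodic cut-off with compact support in $\Pi(\mathcal U)$, equal to one near $\overline{\mathcal W}$.

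Let $|\kappa|\le\kappa_0$, with $\kappa_0$ small. By the implicit function theorem, each link near the support of $\chi$ is joined by exactly one orbit of $\mathcal H+\kappa I$ in a fixed small neighbourhood of its optimal arc. Let $S^\kappa(\tau,x,y)$ be the action of this orbit. It is smooth in all variables, and $S^0=c$. By (2),

$$
\partial_xS^\kappa=-p(0),\qquad\partial_yS^\kappa=p(\tau),\qquad\partial_\kappa S^\kappa=-\tau I, \tag{11}
$$

where $I$ is evaluated on the orbit. Put $c^\kappa=c+\chi(S^\kappa-c)$.

Let $\beta$ be given by Lemma 4.1(3) for $R^*$ and $\mathcal W$. Reduce $\kappa_0$ so that $|c^\kappa-c|\le\min(1,\beta/4)$.

*Step 2: a deformation with zero mean does not change the minimum.* Let $|\kappa_m|\le\kappa_0$ and $\sum_m\tau_m\kappa_m=0$. For $\nu\in[0,1]$, let $V(\nu)$ be the minimum of

$$
\sum_mc^{\nu\kappa_m}(\tau_m,y_m,y_{m+1})
$$

over chains with the given ends and durations. The minimum exists by G2 and continuity. We claim that $V$ is constant.

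By Lemma 4.2, the links of a minimiser have size at most $R^*$. Moving one of its points saves at most $\beta$ in the undeformed cost, so all its links lie in $\mathcal W$. By (11) and stationarity, the costates of consecutive orbits match. These orbits therefore form a single orbit $w$ of $\mathcal H+\nu\kappa(t)I$, where $\kappa(t)=\kappa_m$ on the $m$th link.

The function $\sigma(t)=\int_0^t\kappa$ vanishes at both ends. For $\nu'\in[0,1]$ near $\nu$, put

$$
w'(t)=\varphi^I_{(\nu'-\nu)\sigma(t)}(w(t)).
$$

Since $\{I,\mathcal H\}=0$, this is an orbit of $\mathcal H+\nu'\kappa(t)I$ with the same end states, and $I$ is constant along it. By (2), the derivative of its action with respect to $\nu'$ is $-I\int\kappa=0$.

For small $|\nu'-\nu|$, the links of $w'$ lie where $\chi=1$, and its pieces are the orbits defining $S^{\nu'\kappa_m}$. Hence $V(\nu')\le V(\nu)$. The required smallness may depend on $n$. It is uniform in $\nu$, because $\overline{\mathcal W}$ is compact. We can therefore exchange $\nu$ and $\nu'$, and $V$ is constant.

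*Step 3: choice of the deformation.* Call a link of the given chain *good* if it lies in $\mathcal W$. Let $I'$ be the mean of $I_m$ over the good links, or zero if there are none. For a small fixed $\theta>0$, put $\tau_m\kappa_m=\theta(I_m-I')$ on good links and $\kappa_m=0$ on the others.

Test $V(0)=V(1)$ with the given chain. By (11),

$$
\mathrm{gap}\ \ge\ \sum_m\big(\tau_m\kappa_mI_m-C\kappa_m^2\big)\ \ge\ (\theta-C\theta^2)\sum_{\text{good}}(I_m-I')^2 .
$$

Suppose there are $b$ other links. By Lemma 4.1(3), each is adjacent to an interior point whose displacement saves more than $\beta$. There are at least $b/2$ such points, and at least $b/4$ of them have indices of the same parity. These can be moved simultaneously, so $\mathrm{gap}\ge\beta b/4$.

The $I_m$ are bounded, so the two estimates give $\sum_m(I_m-I')^2\le C\cdot\mathrm{gap}$. Replacing $I'$ by $\bar I$ does not increase the sum. ∎

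### 4.2 Approximate discrete setting

An implicit scheme need not be defined for very large arguments. We therefore minimise under the bounds

$$
\|x_k\|\le B,\qquad|U_k|\le B, \tag{12}
$$

and show that they are inactive.

**Theorem 4.4.** Assume G1 and G2, and let the scheme be periodic and of order $r$. For every $R$ and every sufficiently large $B$ there is $h_0\in(0,1/2)$ with the following property. Take any $T\ge3$, any mesh with $h\le h_0$, and end states with

$$
\|x^0\|,\|x^T\|\le R,\qquad|x^T-x^0|\le RT .
$$

Then $\mathcal J_d$ has a global minimiser subject to (12). Every such minimiser is a discrete extremal in a fixed compact set, and (12) is inactive along it. Every periodic first integral $I$ on $\mathbb R^{2d}$ satisfies (10) and

$$
\max_{j,k}|I(z_j)-I(z_k)|\le C\,h^{r/2}\log\frac1h .
$$

The constants may depend on $I$, but not on $T$, the mesh or the minimiser. On uniform meshes the conclusions of Theorem 3.1 also hold.

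*Proof.* Put $\varepsilon=h^r$. Cut $[0,T]$ into at least two windows $[T_m,T_{m+1}]$, of lengths $\tau_m$. In the notation of Lemma 4.2, let

$$
R_1=(3R)^*,\qquad R_2=(4R_1)^*,\qquad R_3=8R_2 .
$$

Take $B$ so large that all optimal arcs of size at most $R_3$ satisfy (12) with margin one, when every stage is set equal to their control.

*Step 1: the cost of a window.* Let $c_m^h(x,y)$ be the least discrete cost on window $m$ under (12), or $+\infty$ if there is no admissible trajectory. Applying Proposition 2.5 to optimal arcs gives

$$
c_m^h\le c_m+C\varepsilon\qquad\text{where }\mathsf d\le R_3. \tag{13}
$$

Conversely, take a discrete trajectory satisfying (12) on a window. The piecewise constant control $\sum_ib_iU_k^{(i)}$ generates an exact trajectory within $O(h)$ of it. By convexity, the exact cost is at most the discrete cost plus $O(h)$. Uniform continuity of $c$ on compact sets gives $c_m^h\ge c_m-1$ for small $h$.

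By (13), the equally spaced chain in the proof of Lemma 4.2 can be realised by a discrete trajectory. A minimiser therefore exists. Its states $\xi_m$ at the times $T_m$ minimise $\sum_mc_m^h$. By Lemma 4.2, their links have size at most $R_1$.

*Step 2: the costates.* Consider any sequence of minimisers with $h\to0$, each restricted to two consecutive windows. After translating and passing to a subsequence, the durations converge, the states converge uniformly, and $\sum_ib_iU^{(i)}$ converges weakly to a control $u$ that generates the limit.

Expanding the squares shows that the discrete cost equals

$$
\text{cost}(u)+\tfrac12\sum_ib_i\int(U^{(i)}-u)^\top\mathrm g\,(U^{(i)}-u)\,dt+o(1).
$$

By minimality, Lemma 4.2 and (13), its upper limit is at most the optimal cost between the limiting end states. Hence the limit is optimal, and every $U^{(i)}$ converges to $u$ in $L^2$. In particular, the state bounds are eventually inactive.

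The Fritz John conditions on the two windows provide a multiplier $p^0\ge0$ and costates $p_k$. We normalise them so that $p^0$ and the norm of the last costate sum to one. They satisfy the second equation of (4) with $L_h$ replaced by $p^0L_h$. Moreover, $\partial_U(p_{k+1}^\top F_{h_k}-p^0L_{h_k})$ lies in the normal cone of the ball $|U|\le B$ at $U_k$.

Along a further subsequence, the costates converge uniformly and the stages converge almost everywhere. The limit control is interior, so $G^\top p=p^0\mathrm gu$ in the limit. By G1, the limit of $p^0$ is positive, and $p/p^0$ is the costate of the limiting extremal.

For small $h$, the function $U\mapsto p_{k+1}^\top F_{h_k}-p^0L_{h_k}$ is therefore strictly concave on the ball. It has an interior critical point near $(u,\dots,u)$, and $U_k$ must be this point.

Since the sequence was arbitrary, for small $h$ every minimiser is a discrete extremal on each pair of windows, uniformly close to an optimal extremal. The costates from overlapping pairs agree, because the discrete end-point map of one window is a submersion, as in the proof of Proposition 2.5.

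This proves the assertions on compactness and on (12). The bounds hold with a fixed margin, so Theorem 3.1 applies on uniform meshes.

It also shows that $(\tau_m,z(T_m))$ lies in a fixed compact neighbourhood of $\mathcal M_{R_1}$ inside $\mathcal U$. The exact arc from $z(T_m)$ reproduces the discrete extremal and its cost on the window up to $O(\varepsilon)$. Let $(\tau_m,\zeta_m)$ be the optimal arc from $\xi_m$ to $\xi_{m+1}$, and put $I_m=I(\zeta_m)$. Smoothness of $\Pi^{-1}$ and $c$ gives

$$
c_m^h(\xi_m,\xi_{m+1})=c_m(\xi_m,\xi_{m+1})+O(\varepsilon),\qquad I(z_k)=I_m+O(\varepsilon)\ \text{ on window }m. \tag{14}
$$

*Step 3: one block.* Let $\hat\xi$ be a chain with the ends and durations of $\xi$ and with links of size at most $R_3$. Suppose that all but $b$ of its links are $\Gamma$-translates of the corresponding links of $\xi$. Translated links have exactly the same cost, both exact and discrete. Hence minimality, (13) and (14) give

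$$
\operatorname{cost}(\xi)\le\operatorname{cost}(\hat\xi)+C\varepsilon b. \tag{15}
$$

An optimal chain between the ends of a block of $b$ links of $\xi$ has links of size at most $R_2$. By (15), the block has gap at most $C\varepsilon b$. Theorem 4.3 bounds the mean square deviation of the $I_m$ on every block by $C\varepsilon$. With (14), this proves (10).

Put $M=\lceil1/\varepsilon\rceil$. By Lemma 3.2,

$$
I_m\ \text{ varies by at most }\ C\sqrt\varepsilon\,\log(1/\varepsilon)\ \text{ on any block of at most $2M$ links.} \tag{16}
$$

*Step 4: two distant blocks.* Take blocks $\xi_i,\dots,\xi_{i+M}$ and $\xi_j,\dots,\xi_{j+M}$ with $j\ge i+M$. Choose $\omega\in\Gamma$ with $|\xi_j+\omega-\xi_{i+M}|\le2R_1$. Join the blocks by one additional link of duration one, to form

$$
\Xi=(\xi_i,\dots,\xi_{i+M},\ \xi_j+\omega,\dots,\xi_{j+M}+\omega).
$$

Its links have size at most $4R_1$. Let $y_0,\dots,y_{2M+1}$ be an optimal chain with the same ends and durations. Its links have size at most $R_2$.

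Choose $\omega'\in\Gamma$ with $|\xi_{i+M}+\omega'-y_M|\le R_1+R_2$. In $\xi$, replace the points $\xi_i,\dots,\xi_{j+M}$ by

$$
y_0,\dots,y_{M-1},\quad\xi_{i+M}+\omega',\dots,\xi_j+\omega',\quad y_{M+2}-\omega,\dots,y_{2M+1}-\omega .
$$

The ends are unchanged, and the middle part is merely translated. The two links adjoining the middle part have size at most $8R_2$. All other new links are translates of links of $y$, and only three links of $y$ are unused. Thus (15) gives

$$
\mathrm{gap}(\Xi)\le C(1+\varepsilon M)\le C .
$$

By Theorem 4.3, the means of $I_m$ over the two blocks differ by at most $CM^{-1/2}\le C\sqrt\varepsilon$, however far apart the blocks are.

Any two links either lie in one block of at most $2M$ links, or lie in two disjoint blocks of $M$ links. The last estimate, (16) and (14) complete the proof. ∎

## 5 Comparison with stationary points and between meshes

The first result shows that symplecticity alone does not imply Theorem 3.1. It also shows that the radius there has the right order.

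**Proposition 5.1.** There is a smooth function $W$, bounded together with each derivative, with the following property. Discretise $\ddot q=-\dot q+W(q)+u$, with cost $\frac12\int u^2dt$, by (6) with $\alpha=\gamma=1$. For every constant step $h=1/n$, $n\ge2$, there is an $(h/4)$-optimal discrete extremal, in a fixed regular set, with $\mathcal H(z_N)-\mathcal H(z_0)=3/2$.

*Proof.* The scheme reads

$$
q_{k+1}=q_k+hv_{k+1},\qquad v_{k+1}=v_k+h\big(W(q_k)-v_{k+1}+U_k\big).
$$

With $p_k=(\lambda_{q,k},\lambda_k)$, conditions (4) become

$$
U_k=\lambda_k=\frac{h\lambda_{q,k+1}+\lambda_{k+1}}{1+h},\qquad \lambda_{q,k}=\lambda_{q,k+1}+hW'(q_k)U_k .
$$

Let $\delta=2^{-n}$ and $N=n2^n$. Set

$$
v_k=1+kh\delta,\qquad U_k=v_{k+1}+\delta,\qquad p_k=(v_k,U_k),
$$

and define $q_k$ by the first equation of the scheme. Choose the initial positions so that the trajectories for different $n$ occupy intervals at mutual distance at least one.

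Let $\chi$ be smooth, equal to one on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. Define

$$
W(q)=-\frac{\delta}{U_k}(q-q_k)\,\chi\Big(\frac{q-q_k}h\Big)\qquad\text{for }|q-q_k|\le h/2,\quad 0\le k\le N,
$$

and $W=0$ elsewhere. The supports are disjoint because $q_{k+1}-q_k\ge h$. The $j$th derivative is $O(2^{-n}n^{j-1})$, so it is bounded uniformly in $n$.

We have $W(q_k)=0$ and $W'(q_k)U_k=-\delta$, so the scheme and the optimality conditions hold. In the tube $|\hat q_k-q_k|\le h/4$, the constraints are affine and the cost is convex. The extremal therefore minimises there. Finally,

$$
\mathcal H(z_k)=\tfrac12v_k^2+\tfrac12(1+h)^2\delta^2 ,
$$

and $v_k$ increases from $1$ to $2$.

The set $\{|v|,|\lambda_q|,|\lambda|\le4\}$ contains these extremals and is regular. Indeed, the component $\eta_v=G^\top\eta$ determines $\eta$ and solves $\ddot\eta_v=\dot\eta_v+W'(q)\eta_v$, an equation with uniformly bounded coefficients. ∎

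The second result shows that passing to arbitrary meshes really costs half of the order, even for the Hamiltonian. Consider $\dot x=u$ with $\mathrm g=1$, $\ell=\cos x$ and $\Gamma=2\pi\mathbb Z$. It satisfies G1, and G2 with $E=0$. Take $F_h=U$ and one of

$$
L_h=\tfrac12U^2+\ell(x),\qquad L_h=\tfrac12U^2+\tfrac12\big(\ell(x)+\ell(x+hU)\big).
$$

These give the symplectic Euler method ($r=1$) and the Störmer–Verlet method ($r=2$).

**Proposition 5.2.** For either scheme there are $R,c>0$ with the following property. For all small $h$, there are a mesh and end data as in Theorem 4.4 for which every minimiser satisfies $\mathcal H(z_N)-\mathcal H(z_0)\ge ch^{r/2}$.

*Proof.* Here $\mathcal H=\frac12p^2-\cos x$. Taylor expansion gives $\mathcal H\circ\Phi_h-\mathcal H=h^{r+1}\Theta+O(h^{r+2})$, where, respectively,

$$
\Theta=\tfrac12(p^2\cos x-\sin^2x),\qquad\Theta=\tfrac1{12}\,p\sin x\,(p^2+3\cos x).
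$$

Let $z^*(t)$ be an orbit with $\mathcal H=2$ and $p>0$. In both cases $\Theta$ exceeds some $\Theta_0>0$ on a part of each period.

Choose $h_k=h$ if $\Theta(z^*(t_k))\ge\Theta_0$, and $h_k=h^2$ otherwise. Stop at the first node $T\ge\delta h^{-r/2}$, where $\delta>0$ is fixed below. Prescribe the end states of $z^*$. By Theorem 4.4, the interpolant $z(t)$ of a minimiser stays in a fixed compact set and has residual $O(h^r)$.

Put $P(x)=\sqrt{4+2\cos x}$. Since the ends are those of $z^*$, we have $\int_0^T\dot x/P(x)\,dt=T$. So $p/P(x)=1+O(h^r)$ at some time, and at that time $\mathcal H=2+O(h^r)$. By (8), $\mathcal H=2+O(h^rT)$ throughout. By continuity, $p/P(x)=1+O(h^rT)$ throughout. Integrating gives

$$
|z(t)-z^*(t)|\le Ch^rT^2\le C\delta^2 .
$$

Fix $\delta$ small. Then each long step increases $\mathcal H$ by at least $\frac12\Theta_0h^{r+1}$, and the long steps fill a fixed fraction of $[0,T]$. The short steps contribute $O(h^{2r}T)$ in total. The increase is therefore at least a positive multiple of $h^rT\ge\delta h^{r/2}$. ∎

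## 6 Examples – Orbital transfer and damped manipulators

### 6.1 Low-thrust orbital transfer

The example of [13] is the planar Kepler problem with azimuthal thrust. Controllability does not depend on coordinates, so we check it using the radius $\mathsf r$, the radial velocity $v$, the angle $\vartheta$ and the angular momentum $\Lambda$. In normalised units,

$$
\dot{\mathsf r}=v,\qquad\dot v=\frac{\Lambda^2}{\mathsf r^3}-\frac1{\mathsf r^2},\qquad\dot\vartheta=\frac\Lambda{\mathsf r^2},\qquad\dot\Lambda=\mathsf r\,u .
$$

Consider a coasting arc with $\Lambda\ne0$, and a solution of (3) with $\eta_\Lambda\equiv0$. The component $\eta_\vartheta$ is constant. The equation for $\eta_\Lambda$ gives $\eta_v=k\mathsf r$, where $k=-\eta_\vartheta/(2\Lambda)$. The remaining equations give

$$
\ddot\eta_v=k\Big(\frac{\Lambda^2}{\mathsf r^3}+\frac2{\mathsf r^2}\Big),\qquad\text{whereas}\qquad k\ddot{\mathsf r}=k\Big(\frac{\Lambda^2}{\mathsf r^3}-\frac1{\mathsf r^2}\Big).
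$$

Hence $k=0$, and then $\eta=0$.

Consequently, for every compact set $\mathcal X$ of states with $\mathsf r>0$ and $\Lambda\ne0$, the set $\mathcal X\times\{|p|\le p_*\}$ is regular for some $p_*>0$. Theorem 3.1 applies to all the schemes (6). Along $C_0h$-optimal transfers in this set, on uniform meshes, the variation of the control Hamiltonian is $O(h^r)$ for any number of revolutions. This is an absolute bound on the Hamiltonian. It says nothing about the relative accuracy of the transfer cost.

### 6.2 Damped manipulators

Consider the Lagrangian $\frac12v^\top\mathsf M(q)v-\mathsf V(q)$ with applied force $u-\mathsf D(q)v$ and running cost $\frac12u^\top\mathrm g(q)u$. Let all coefficients be smooth and $2\pi$-periodic in each joint angle, with $\mathsf M$, $\mathsf D$ and $\mathrm g$ positive definite. Let $\Gamma$ consist of the full turns of the joints.

Every smooth curve $q(t)$ is a trajectory. If the velocity component of a solution of (3) vanishes on an interval, its equation shows that the position component vanishes too. Thus G1 holds.

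The mechanical energy $E_0$ satisfies $\dot E_0=v^\top u-v^\top\mathsf Dv$. For $E=\theta E_0$ with small $\theta>0$, the left side of G2 therefore dominates a positive multiple of $\int(|u|^2+|v|^2)\,dt$. Since $|\dot E_0|\le C(|u|^2+|v|^2)$, we also have

$$
\max_t|v|^2\le C\Big(1+\int(|u|^2+|v|^2)\,dt\Big).
$$

Finally, $\mathsf d(x(0),x(t))\le C(1+\max|v|)$. So G2 holds, and Theorem 4.4 applies to all the schemes (6).

The hypotheses also hold for $\dot x=u$ with $\mathrm g$ and $\ell$ periodic in all variables, which is Hamilton's principle on a torus. For a Liouville metric $\mathrm g=(A_1(x_1)+A_2(x_2))\,\mathrm{Id}$, Theorem 4.4 covers the quadratic integral $(A_2p_1^2-A_1p_2^2)/(A_1+A_2)$. This integral is not the momentum of a point symmetry.

## 7 Conclusion and future work

For regular control affine problems, discrete minimisers obey conservation laws that stationary points can violate. On uniform meshes, minimality in a tube of radius $C_0h$ extends the Hamiltonian estimates of backward error analysis to all horizons. Under G1 and G2, global minimisers with bounded end data and mean speed nearly conserve every periodic first integral, on every sufficiently fine mesh.

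Several questions remain open. Proposition 5.2 fixes the exponent in Theorem 4.4 for orders one and two, but we have not decided whether the logarithm is necessary. Our results on non-uniform meshes use competitors far from the given trajectory, so they do not cover all local minimisers. Problems with singular minimisers, for which Proposition 2.5 is unavailable, need a different argument.
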